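# Unrestricted Truth and Contexts in Classical First-Order Logic, without Leibniz's Law for the Semantic Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formalisms such as Qiana keep their truth predicate $\mathbb T$ out of quotations because of Tarski's theorem. We show that it suffices to give up one equality axiom, $x=y\to(\mathbb T(x)\leftrightarrow\mathbb T(y))$. Let sentences be named by distinct closed terms, each at least as long as the sentence it names. Without that axiom, the Tarski biconditionals for *all* sentences are conservative, in classical first-order logic, over every $\mathbb T$-free theory, including arithmetic. The axiom can even be kept at every sentence that is grounded in Kripke's sense.

For structural quotations in the style of Qiana, we give a second construction. There, $\mathbb T$ also commutes with negation and conjunction on all objects. The context predicate, likewise exempt from substitution, follows an arbitrary Kripke frame, so Montague's paradox does not arise. Biconditionals with free variables hold for all formulas without Qiana's escape operator and for all translations of modal formulas. We show that they cannot hold for all formulas.

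## 1 Introduction

McCarthy (1993) proposed writing $\mathit{ist}(c,\varphi)$ for "$\varphi$ holds in the context $c$". The Qiana formalism of Coumes, Paris, Schwarzentruber and Suchanek (2025) realizes this proposal in first-order logic. A quotation function $\mu$ turns formulas into terms, quantifiers range over these terms, and a predicate $\mathbb T$ connects them to reality. However, no formula that contains $\mathbb T$ can be quoted. Shakespeare's *Othello* shows what is lost:

> *Othello trusts Iago completely. Iago tells him that Desdemona is unfaithful. Othello accepts this, because he believes that whatever Iago says is true.*

The premise that drives the plot is

$$\mathit{ist}\big(\mathit{believes}(\mathit{Othello}),\ \mu(\forall x.\ \mathit{ist}(\mathit{says}(\mathit{Iago}),x)\to\mathbb T(x))\big).$$

It has $\mathbb T$ inside a quotation. To admit such sentences freely, we would like four properties.

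1. **Classical logic:** all classical rules for connectives and quantifiers apply to all formulas and terms.
2. **Full truth:** every sentence $\sigma$ has a name $\nu(\sigma)$ with
$$\mathbb T(\nu(\sigma))\leftrightarrow\sigma.\tag{Truth}$$
3. **Arbitrary background:** the truth axioms are conservative over every theory that does not mention $\mathbb T$ or $\mathit{ist}$.
4. **Arbitrary contexts:** contexts can follow any Kripke frame, and obey its modal laws for all sentences.

Tarski (1936) is usually taken to rule out the first three together, and Montague (1963) to do the same for the fourth. Their proofs use one more premise, Leibniz's law for the predicate in question:

$$\forall x,y.\ x=y\to(\mathbb T(x)\leftrightarrow\mathbb T(y)).\tag{L}$$

Qiana makes this premise conspicuous. Its core axioms contain no equality. In its finite axiomatization, equality is an ordinary predicate, and (L) is one instance of the schema A16.

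We prove that the four properties are compatible once (L) and its counterpart for $\mathit{ist}$ are removed. Equality remains a congruence for every function symbol and every other predicate.

- **Theorem 1** treats every injective naming that satisfies an acyclicity condition. The condition holds whenever no name is shorter than its sentence. Then (Truth) is conservative over every $\mathbb T$-free theory. Moreover, every consistent strong Kleene fixed point extends to a classical model of (Truth) in which (L) fails exactly on the gap of the fixed point.
- **Theorem 2** treats structural quotations. It gives a type-free Qiana in which every sentence can be quoted. It provides (Truth), compositional axioms for the connectives, contexts on any frame, and biconditionals with free variables for a class of *regular* formulas.

Removing (L) visibly blocks the usual derivation of the liar, but that does not establish consistency. Names are ordinary terms, so a sentence can quantify into them and build new names from their parts. It can also define its own substitutes for equality, such as $\forall z.\ \mathbb T(f(x,z))\leftrightarrow\mathbb T(f(y,z))$. These substitutes do produce paradoxes without any equality axiom (Propositions 2 and 3). Our proofs bound how far they reach.

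Section 2 reviews earlier work and Section 3 fixes notation. Section 4 proves Theorem 1, and Section 5 presents Theorem 2. Section 6 gives examples, Section 7 establishes limits, and Section 8 concludes. Appendix A proves Theorem 2.

## 2 Related Work

**Table 1.** What some theories of truth retain.

| | Classical logic | All biconditionals | Over arithmetic | Axiom (L) |
|---|---|---|---|---|
| Typed truth (Tarski 1936) | yes | no | yes | yes |
| Gupta (1982) | yes | yes | no | yes |
| Feferman (1991), McGee (1992) | yes | no | yes | yes |
| Field (2002) | no | yes | yes | yes |
| Theorem 1 | yes | yes | yes | at grounded sentences |

Most theories of self-applicable truth weaken either the logic or the biconditionals. Kripke (1975) admits truth-value gaps, and Field (2002) obtains all biconditionals in a non-classical logic. Perlis (1985), Feferman (1991) and McGee (1992) keep classical logic and modify or restrict the schema.

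The closest classical result is due to Gupta (1982). He showed that a language with quotation names can contain its own truth predicate, provided that its other vocabulary has very little ability to tell sentences apart. This excludes arithmetized syntax. We place no condition on the other vocabulary, and pay with (L).

The idea of blaming the substitution of identicals is due to Skyrms (1970, 1984), who developed it in a setting with truth-value gaps. Substitution is also among the few rules used in the strong liar of Heck (2012). Our contribution is to prove that this one concession suffices, with bivalence, unrestricted quantifier rules, compound names and an arbitrary background theory. We know of no earlier result of this kind.

For contexts, des Rivières and Levesque (1988) avoid Montague's paradox by restricting the modal schemas to translations of modal formulas. They call these formulas regular, and we borrow the word for a larger class. Morreau and Kraus (1998) extend their method to some quantification over formulas. Halbach, Leitgeb and Welch (2003) keep all sentences and find that many frames, including all reflexive ones, support no necessity predicate. Theorem 2 covers all sentences and all frames.

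Our proofs adapt three known techniques. The parity argument of Section 4 is in the spirit of Cai, Fürer and Immerman (1992). Appendix A uses the infinitely generic structures of Robinson (1971), and an elementary chain like that of Enayat and Visser (2015).

## 3 Notations

A signature consists of a set $F$ of function symbols, a set $P_b$ of *base predicates*, and the unary predicate $\mathbb T$. From Section 5 on, it also contains the binary predicate $\mathit{ist}$. Constants are function symbols of arity 0. Formulas are built with $\neg,\wedge,\forall$, and the other connectives are abbreviations. The *length* $|e|$ of a term or formula is the number of nodes of its syntax tree.

We use classical first-order logic without built-in equality. A *base* formula, theory or model is one that involves neither $\mathbb T$ nor $\mathit{ist}$. A base theory may have a predicate $=$ with the equality axioms for $F$ and $P_b$. On base formulas, this is the same as first-order logic with equality.

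A model $N$ is a *cover* of a base model $M$ if there is a surjection $\pi:N\to M$ such that:

- $\pi$ commutes with all function symbols;
- each base predicate holds of $\bar d$ iff it holds of $\pi(\bar d)$.

By induction, a base formula holds in $N$ under an assignment $\alpha$ iff it holds in $M$ under $\pi\circ\alpha$. Suppose that every base model has a cover satisfying a theory $\Gamma$. Then $\Gamma$ is *conservative* over every base theory $H$: each base sentence entailed by $H\cup\Gamma$ is entailed by $H$.

## 4 Naming Sentences and Defining Truth

### 4.1 What a Sentence Sees

Each occurrence of a constant $c$ in a term has a *branch* $(f_1,i_1)\cdots(f_k,i_k)\,c$. It lists the function symbols and argument positions on the way from the root to that occurrence. The branches of a sentence $\sigma$ are those of the terms $t$ such that $\mathbb T(t)$ is an atom of $\sigma$.

**Definition 1.** A sentence $\sigma$ *sees* a closed term $t$ if every branch of $t$ is a branch of $\sigma$.

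**Example 1.** The sentence $\forall z.\ \mathbb T(f(c,z))\wedge\mathbb T(f(z,d))$ sees $f(c,d)$ and no other closed term.

A closed term is determined by its set of branches. Hence every sentence sees only finitely many terms.

**Definition 2.** A *naming* is an injective map $\nu$ from sentences to closed terms. It is *acyclic* if the relation "$\sigma$ sees $\nu(\sigma')$" between sentences has no cycle, loops included.

**Proposition 1.** *If a naming satisfies $|\nu(\sigma)|\ge|\sigma|$ for all $\sigma$, then it is acyclic.*

*Proof.* Let $\sigma$ see $t$. Each node of $t$ lies on a branch of $t$. So the path to that node is also the path to a node in the argument of some $\mathbb T$-atom of $\sigma$. Distinct nodes of $t$ have distinct paths, whence $|t|<|\sigma|$. If $t=\nu(\sigma')$, this gives $|\sigma'|<|\sigma|$. ∎

This covers the usual Gödel numberings by strings of digits, with unary or binary numerals. It also covers the structural quotations of Section 5.

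### 4.2 The Truth Theorem

Let $E^+$ and $E^-$ be disjoint subsets of a base model $M$. They define a *strong Kleene evaluation*:

- Base atoms have their values in $M$.
- $\mathbb T(t)$ is true if the value of $t$ is in $E^+$, false if it is in $E^-$, and otherwise undefined.
- Negation exchanges true and false.
- A conjunction or universal formula is true if all its conjuncts or instances are true, and false if one is false.

The pair $(E^+,E^-)$ is *sound* if every sentence whose name has its value in $E^+$ is true in this evaluation, and every sentence whose name has its value in $E^-$ is false. The pair $(\emptyset,\emptyset)$ is always sound. So is every consistent strong Kleene fixed point of Kripke (1975).

**Theorem 1.** *Let $\nu$ be an acyclic naming, $M$ a base model, and $(E^+,E^-)$ a sound pair. Then $M$ has a cover $N$ such that:*

1. *$N\models\mathbb T(\nu(\sigma))\leftrightarrow\sigma$ for every sentence $\sigma$.*
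2. *For each $m\in M$, the predicate $\mathbb T$ holds of all elements of $\pi^{-1}(m)$ iff $m\in E^+$, and of none of them iff $m\in E^-$.*

If $=$ is the identity of $M$, item 2 says that (L) fails exactly over the elements outside $E^+\cup E^-$. The empty pair gives:

**Corollary 1.** *For every acyclic naming, the unrestricted schema (Truth) is conservative over every base theory.*

### 4.3 Masked Models

We give each element of $M$ many copies. A copy is a term together with a *mask*, which can reverse the truth value of larger terms containing it. Constants have the zero mask, whereas quantifiers range over all masks.

Add a new constant for each element of $M$, and call the closed terms of the enlarged signature *ground terms*. The new constants never occur in sentences. Each ground term $\tau$ has a value $\tau^M$. It is *settled* if $\tau^M\in E^+\cup E^-$.

A *one-hole term* $C$ is a ground term in which one occurrence of a subterm is replaced by a hole $\bullet$. We write $C[\tau]$ for the result of filling the hole with $\tau$. All sums below are modulo 2.

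A *valuation* is a map $\chi$ from ground terms to $\{0,1\}$ with $\chi(\tau)=1$ when $\tau^M\in E^+$, and $\chi(\tau)=0$ when $\tau^M\in E^-$.

**Definition 3.** The domain $D$ of the model $N^\chi$ consists of the pairs $(\tau,h)$, where $\tau$ is a ground term, $h$ maps one-hole terms to $\{0,1\}$, and $h(C)=0$ whenever $C[\tau]$ is settled. The symbols are interpreted as follows.

- A constant $c$ denotes $(c,0)$.
- For $n\ge1$, $f((\tau_1,h_1),\dots,(\tau_n,h_n))=(f(\tau_1,\dots,\tau_n),h)$, where
$$h(C)=\sum_{i=1}^n h_i\big(C[f(\tau_1,\dots,\tau_{i-1},\bullet,\tau_{i+1},\dots,\tau_n)]\big).$$
- Base predicates are pulled back along $\pi(\tau,h)=\tau^M$.
- $\mathbb T$ holds of $(\tau,h)$ iff $\chi(\tau)+h(\bullet)=1$.

The operations stay in $D$: if $C[f(\bar\tau)]$ is settled, every summand is 0. Thus $N^\chi$ is a cover of $M$. Only the interpretation of $\mathbb T$ depends on $\chi$.

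Let $t$ be a term and $\alpha$ an assignment. For each occurrence $o$ of a variable in $t$, let $(\tau_o,h_o)$ be the value of that variable. Let $\hat t$ be the ground term obtained by putting $\tau_o$ at each $o$, and let $C_o$ be $\hat t$ with a hole at $o$. By induction, $t$ has the value $(\hat t,\ C\mapsto\sum_o h_o(C[C_o]))$. Hence

$$N^\chi,\alpha\models\mathbb T(t)\quad\text{iff}\quad\chi(\hat t)+\sum_o h_o(C_o)=1.\tag{1}$$

In particular, for closed $t$, the truth value of $\mathbb T(t)$ is $\chi(t)$.

**Lemma 1 (Locality).** *If two valuations $\chi,\chi'$ agree on the terms that $\sigma$ sees, then $N^\chi\models\sigma$ iff $N^{\chi'}\models\sigma$.*

*Proof.* In each ground term on which $\chi$ and $\chi'$ differ, mark one leaf whose branch is not a branch of $\sigma$. Such a leaf exists because $\sigma$ does not see the term.

Put $u_\tau(C)=1$ if the term $C[\tau]$ has received a mark and its marked leaf lies inside the displayed occurrence of $\tau$. Otherwise put $u_\tau(C)=0$. Settled terms receive no mark, so

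$$\Phi(\tau,h)=(\tau,h+u_\tau)$$

is a permutation of $D$. We claim that for every subformula $\varphi$ of $\sigma$ and every $\alpha$,

$$N^\chi,\alpha\models\varphi\quad\text{iff}\quad N^{\chi'},\Phi\circ\alpha\models\varphi.$$

For base atoms, this holds because $\pi\circ\Phi=\pi$. For an atom $\mathbb T(t)$, passing from $\alpha$ to $\Phi\circ\alpha$ leaves $\hat t$ unchanged and adds $\sum_o u_{\tau_o}(C_o)$ to the sum in (1). There are two cases.

- If $\chi(\hat t)=\chi'(\hat t)$, then $\hat t$ has no mark, and the added sum is 0.
- Otherwise $\hat t$ has a marked leaf. This leaf is not a constant occurrence of $t$, since those have branches of $\sigma$. So it lies inside exactly one $\tau_o$, and the added sum is 1.

In both cases the added sum cancels the change from $\chi$ to $\chi'$. The connective steps are immediate. The quantifier step holds because $\Phi$ is a permutation. ∎

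### 4.4 Correctness

*Proof of Theorem 1.* For each sentence $\sigma$ whose name is not settled, consider the following condition on valuations:

$$\chi(\nu(\sigma))=1\quad\text{iff}\quad N^\chi\models\sigma.\tag{2}$$

Any finitely many of these conditions can be met. By acyclicity, list their sentences as $\sigma_1,\dots,\sigma_n$ so that $\sigma_i$ sees $\nu(\sigma_j)$ only if $j<i$. Start from any valuation. For $i=1,\dots,n$, reset $\chi(\nu(\sigma_i))$ to the current truth value of $\sigma_i$. By Lemma 1, this does not change the truth values of $\sigma_1,\dots,\sigma_i$. By injectivity, it does not overwrite an earlier step.

By Lemma 1, each condition involves only finitely many values of $\chi$. It therefore defines a closed subset of the space of valuations, which is a product of finite sets and hence compact. So some $\chi$ meets all conditions. Let $N=N^\chi$. Item 1 then holds for sentences whose names are not settled.

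We turn to item 2. If $\tau$ is settled and $(\tau,h)\in D$, then $h(\bullet)=0$. So $\mathbb T$ holds everywhere over $E^+$ and nowhere over $E^-$. Let $m$ be in neither set, and let $\tau$ be its new constant. Let $h$ be 1 at $\bullet$ and 0 elsewhere. Then $(\tau,0)$ and $(\tau,h)$ both lie over $m$, and $\mathbb T$ holds of exactly one of them.

It remains to prove item 1 for settled names. By item 2 and induction, a formula that is true (or false) in the strong Kleene evaluation under $\pi\circ\alpha$ is true (or false) in $N$ under $\alpha$. The quantifier step uses that $\pi$ is onto. By soundness, $\sigma$ and $\mathbb T(\nu(\sigma))$ are therefore both true in $N$ if $\nu(\sigma)^M\in E^+$, and both false if $\nu(\sigma)^M\in E^-$. ∎

## 5 Defining a Type-Free Qiana

Qiana asks for more than (Truth). It has compositional axioms, contexts, and an escape operator $\mathbb Q$ that puts the value of a variable inside a quotation. We now provide these as well.

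### 5.1 Quoting Every Symbol

Assume that $F$ contains the unary symbols $\mathbb Q$ and $\underline\neg$, and the binary symbol $\underline\wedge$. We treat variables as symbols of arity 0, and $\forall$ as a symbol of arity 2.

**Definition 4.** A *structural quotation* assigns a *template* $\underline g(z_1,\dots,z_n)$ to each $n$-ary function symbol, predicate, variable or logical symbol $g$, such that:

- each template is a $\mathbb Q$-free term whose variables are $z_1,\dots,z_n$, each occurring once;
- no term is an instance of the templates of two different symbols;
- the templates of $\neg$ and $\wedge$ are $\underline\neg(z_1)$ and $\underline\wedge(z_1,z_2)$.

The quotation of a term or formula is given by $\mu(g(e_1,\dots,e_n))=\underline g(\mu(e_1),\dots,\mu(e_n))$. The *open quotation* $\dot\mu(\varphi)$ is defined in the same way, except that each free occurrence of a variable $x$ is rendered as $\mathbb Q(x)$.

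On sentences, $\dot\mu$ and $\mu$ agree. Unlike in Qiana, the symbols $\mathbb T$, $\mathbb Q$, $\underline\neg$ and $\underline\wedge$ can all be quoted.

**Example 2.** Finitely many function symbols suffice. Let $F$ be finite and contain a constant $o$, a unary symbol $\mathit{next}$ and a binary symbol $\langle\cdot,\cdot\rangle$. Given countably many predicates, enumerate all symbols other than $\neg,\wedge$. Give the $i$-th one the template
$$\langle\mathit{next}^i(o),\langle z_1,\dots\langle z_n,o\rangle\dots\rangle\rangle.$$
One may also keep Qiana's underlined symbols as templates, and use this device only for the remaining symbols.

**Definition 5.** The *regular* formulas form the least class that:

- contains all $\mathbb Q$-free atoms;
- is closed under $\neg,\wedge,\forall$;
- contains $\mathbb T(\dot\mu(\varphi))$ and $\mathit{ist}(t,\dot\mu(\varphi))$ whenever $\varphi$ is regular and $t$ is $\mathbb Q$-free.

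Regularity restricts only the use of $\mathbb Q$. For instance, $\forall x.\ \mathit{ist}(c,x)\to\neg\mathbb T(x\mathbin{\underline\wedge}y)$ is regular.

### 5.2 Truth and Contexts on Any Frame

A *Kripke model* consists of a nonempty set $W$, a base model $M_w$ for each $w\in W$, and accessibility relations. The models $M_w$ share their domain $M$ and their interpretation of $F$. Every $m\in M$ can serve as a context and has a relation $R_m\subseteq W\times W$.

**Theorem 2.** *Fix a structural quotation and a Kripke model. There are covers $N_w$ of the models $M_w$, sharing their domain, their interpretation of $F$ and the map $\pi$, such that for all $w$:*

1. *$N_w\models\mathbb T(\mu(\sigma))\leftrightarrow\sigma$ for every sentence $\sigma$, regular or not.*
2. *$N_w\models\forall\bar x.\ \mathbb T(\dot\mu(\varphi))\leftrightarrow\varphi$ for every regular formula $\varphi(\bar x)$.*
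3. *$N_w$ satisfies $\forall x.\ \mathbb T(\underline\neg x)\leftrightarrow\neg\mathbb T(x)$ and $\forall x,y.\ \mathbb T(x\mathbin{\underline\wedge}y)\leftrightarrow(\mathbb T(x)\wedge\mathbb T(y))$.*
4. *For all elements $d,e$: $N_w\models\mathit{ist}(d,e)$ iff $N_{w'}\models\mathbb T(e)$ for all $w'$ with $w\,R_{\pi(d)}\,w'$.*
5. *Every subset of $W$ equals $\{w' : N_{w'}\models\mathbb T(e)\}$ for some element $e$.*

The proof is in Appendix A. It uses a different model from Theorem 1, and we do not claim that this model keeps (L) at grounded sentences.

### 5.3 Contexts as Modalities

Let $H$ be a base theory. Its *type-free closure* $H^+$ is the least set of sentences that contains:

- $H$ and the sentences of items 1–3;
- Qiana's axioms A5–A10, which close contexts under certain classically valid propositional inferences;
- the schemas of S5 for $\Box\sigma:=\mathit{ist}(t,\mu(\sigma))$, for all closed terms $t$ and all sentences;

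and that is closed under entailment and under the rule "from $\sigma$ infer $\forall c.\ \mathit{ist}(c,\mu(\sigma))$".

**Corollary 2.** *For every structural quotation, $H^+$ is conservative over $H$. If the signature is finite, the templates are computable and $H$ is recursively enumerable, then $H^+$ is recursively enumerable.*

*Proof.* Take a Kripke model whose worlds satisfy $H$ and whose relations are equivalences. Consider the sentences true in all $N_w$. By items 3 and 4, they include A5–A10. By items 1 and 4, $\mathit{ist}(t,\mu(\sigma))$ holds at a world iff $\sigma$ holds at all accessible worlds. So they include the S5 schemas and are closed under the rule. Hence each $N_w$ satisfies $H^+$.

Every model of $H$ forms such a Kripke model with one world, which gives conservativity. The last claim follows by enumerating derivations. ∎

The theorem also preserves first-order modal logic, including quantification into nested modalities. Let $\beta$ be a $\mathbb Q$-free modal formula over the base signature, with operators $\Box_t$. Define $\beta^\flat$ by replacing each $\Box_t\beta'$ with $\mathit{ist}(t,\dot\mu(\beta'^\flat))$.

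**Corollary 3.** *In Theorem 2, $N_w,\alpha\models\beta^\flat$ iff $\beta$ holds at $w$ under $\pi\circ\alpha$.*

*Proof.* Every $\beta^\flat$ is regular. Use induction on $\beta$, with items 2 and 4 for the modal step. ∎

## 6 Examples and Discussion

### 6.1 The Liar

Apply Theorem 1 to $M=\mathbb N$, with a usual Gödel numbering. Let $(E^+,E^-)$ be Kripke's least fixed point, with the non-sentences in $E^-$. Diagonalization gives a sentence

$$\lambda:=\forall y.\ \delta(y)\to\neg\mathbb T(y),$$

where the arithmetic formula $\delta$ holds only of the number of $\lambda$. This sentence is ungrounded, so some element over its number satisfies $\mathbb T$. Hence $\lambda$ is false in $N$, and so is $\mathbb T(\nu(\lambda))$.

The usual argument reaches $\exists y.\ y=\nu(\lambda)\wedge\mathbb T(y)$, which holds in $N$. Its next step, to $\mathbb T(\nu(\lambda))$, is an application of (L).

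### 6.2 Generalizing with Truth

In the same model, $\mathbb T$ still expresses generalizations. "Every arithmetic theorem of Peano arithmetic is true" holds, because those theorems lie in $E^+$. The formula $\forall y.\ y=x\to\mathbb T(y)$ defines the elements over $E^+$, so Kripke's truth predicate is definable. Finally, $<$ is well-founded in $N$. The least number principle therefore holds for all formulas, including those containing $\mathbb T$.

### 6.3 Othello

In a model given by Theorem 2, write $R_I$ and $R_O$ for the relations of $\mathit{says}(\mathit{Iago})$ and $\mathit{believes}(\mathit{Othello})$. By items 4 and 5, "whatever Iago says is true" holds at $w$ iff $w\,R_I\,w$. The premise from the introduction thus holds at $w$ iff every $R_O$-successor of $w$ is $R_I$-reflexive.

Take $W=\{w,v\}$ and $R_I=R_O=\{(w,v),(v,v)\}$. Let Desdemona be unfaithful only at $v$. At $w$, Othello trusts Iago and believes the accusation, although it is false.

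## 7 Additional Remarks

We now show why the restrictions in our theorems are there.

### 7.1 About the Condition on Namings

Some condition is necessary. Under the self-referential numberings studied by Grabmayr and Visser (2020), a numeral $t$ can be the name of $\neg\mathbb T(t)$. But it is not enough to exclude names that literally occur in their sentences. Definition 1 describes exactly which terms a sentence can reach.

**Proposition 2.** *Let $t$ be a closed term and $B$ a set of branches. Then $\mathbb T(t)$ is logically equivalent to a sentence whose branches lie in $B$ iff $B$ contains all branches of $t$.*

*Proof.* Suppose that $\sigma$ does not see $t$. Apply Lemma 1 with $E^+=E^-=\emptyset$. Changing $\chi(t)$ changes the truth value of $\mathbb T(t)$ but not that of $\sigma$, so the two are not equivalent.

Conversely, write $t=u(c_1,\dots,c_n)$, where $u(z_1,\dots,z_n)$ has no constants and each $z_i$ occurs once. Consider

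$$\exists\bar x.\ \mathbb T(u(\bar x))\wedge\bigwedge_{i=1}^n\forall\bar z.\ \big(\mathbb T(u[z_i\leftarrow x_i])\leftrightarrow\mathbb T(u[z_i\leftarrow c_i])\big).$$

Its branches are those of $t$. It follows from $\mathbb T(t)$ by taking $x_i:=c_i$. It implies $\mathbb T(t)$ by replacing the $x_i$ with the $c_i$ one at a time. ∎

If $t$ names the negation of this sentence, (Truth) is inconsistent without any equality axiom. For $n\ge2$, the term $t$ does not occur in the sentence.

### 7.2 About the Escape Operator

**Proposition 3.** *For every structural quotation, there is an equality-free formula $\varphi(y)$ such that $\forall y.\ \mathbb T(\dot\mu(\varphi))\leftrightarrow\varphi$ has no model.*

*Proof.* We adapt Russell's paradox. Fix a variable $v$ and define

$$\begin{aligned}
\mathit{ex}(z)&:=\underline\neg\,\underline\forall(\underline v,\underline\neg z),\\
A(z,x)&:=\mathbb T(\mathit{ex}(z\mathbin{\underline\wedge}x)),\\
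x\approx y&:=\forall z.\ A(z,x)\leftrightarrow A(z,y).
\end{aligned}$$

In every model, $\approx$ is an equivalence relation. Let $e(y)$ be the quotation of $v\approx y$, with $y$ rendered as $\mathbb Q(y)$ and $v$ as $\underline v$. Put

$$\rho(v):=\neg A(e(v),v),\qquad r:=\mu(\rho(v)),\qquad\varphi(y):=\exists v.\ (v\approx y\wedge\rho(v)).$$

Then $\dot\mu(\varphi)=\mathit{ex}(e(y)\mathbin{\underline\wedge}r)$. So the biconditional reads $\forall y.\ A(e(y),r)\leftrightarrow\varphi(y)$. In a model of it, every $a\approx r$ satisfies

$$\rho(a)\iff\neg A(e(a),a)\iff\neg A(e(a),r)\iff\neg\varphi(a)\iff\neg\varphi(r).$$

Since $r\approx r$, the definition of $\varphi$ gives $\varphi(r)\iff\neg\varphi(r)$. ∎

Thus item 2 of Theorem 2 cannot be extended to all formulas. Without (L), it is enough to restrict the use of $\mathbb Q$, and $\mathbb T$ can be used freely.

### 7.3 About Induction

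Section 6.2 extends the least number principle to all formulas. Successor induction cannot be extended in this way. Consider Peano arithmetic, with a usual Gödel numbering and unary numerals as names. Induction gives

$$\psi(0)\wedge\forall x.\,\psi(Sx)\ \to\ \forall x.\,\psi(x).$$

Let $\psi(x)$ be $x=\bar n\to(\mathbb T(x)\leftrightarrow\mathbb T(\bar n))$. Using this principle $n+1$ times reduces $\forall x.\,\psi(x)$ to $\psi(\bar0),\dots,\psi(\bar n)$ and $\forall x.\,\psi(S^{n+1}x)$. All of these are provable. So (L) holds at every numeral, and the argument of Section 6.1 ends in a contradiction.

## 8 Conclusion

For acyclic namings, classical first-order logic admits all Tarski biconditionals over any $\mathbb T$-free theory, once Leibniz's law for $\mathbb T$ is removed. Over arithmetic, the law need only fail at ungrounded sentences. For structural quotations, removing it for $\mathbb T$ and $\mathit{ist}$ yields a type-free Qiana with contexts on any frame, in which only the biconditionals with free variables are restricted.

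We leave two questions open. Can a single model have the properties of both theorems? Can a consistent, finitely axiomatized theory prove (Truth) for every sentence of its own signature, under a structural quotation?

## A Proof of Theorem 2

The elements of our models are infinite sequences, and function symbols shift them. A sentence then reads only finitely many coordinates of each constant. Its quotation reads a later coordinate, in which we store the truth value of the sentence.

### A.1 Coloured Algebras

A *coloured algebra* is a nonempty set $A$ with an operation for each symbol of $F\setminus\{\mathbb Q\}$ of positive arity, and a map $\mathrm{col}:A\to\mathcal P(W)$ such that

$$\mathrm{col}(\underline\neg a)=W\setminus\mathrm{col}(a),\qquad\mathrm{col}(a\mathbin{\underline\wedge}b)=\mathrm{col}(a)\cap\mathrm{col}(b).\tag{3}$$

Extensions of coloured algebras preserve operations and colours. Let $\widehat A$ be the structure with the three sorts $W$, $M$ and $A$. It has the operations of $M$ and of $A$, and the relations "$M_w\models p(\bar m)$" for $p\in P_b$, "$w\,R_m\,w'$" and "$w\in\mathrm{col}(a)$".

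A *guess* is a function from sentences to $\mathcal P(W)$. Fix an infinite cardinal $\kappa$ at least as large as the set of formulas, $M$, and the set of guesses. We consider only algebras of size at most $\kappa$, with universes inside a fixed set of size $\kappa^+$, and chains of length less than $\kappa^+$.

The next lemma is Robinson's construction, which we include for completeness.

**Lemma 2.** *There is a class of coloured algebras, called generic, such that every coloured algebra has a generic extension, and $\widehat A\preceq\widehat B$ whenever $A\subseteq B$ are both generic.*

*Proof.* Let $\mathcal K_0$ be the class of all coloured algebras. Let $\mathcal K_{n+1}$ consist of those $A\in\mathcal K_n$ such that $\widehat A$ satisfies every $\Sigma_{n+1}$ sentence, with parameters in $\widehat A$, that holds in some extension in $\mathcal K_n$. We show by induction:

- (a) every coloured algebra has an extension in $\mathcal K_n$;
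- (b) $\mathcal K_n$ is closed under unions of chains;
- (c) inclusions within $\mathcal K_n$ preserve $\Sigma_n$ formulas in both directions.

This is clear for $n=0$. Assume it for $n$. By (c), $\Sigma_{n+1}$ sentences persist upwards within $\mathcal K_n$. Together with the definition of $\mathcal K_{n+1}$, this gives (c) for $n+1$.

For (b), the union of a chain in $\mathcal K_{n+1}$ lies in $\mathcal K_n$. Suppose that a $\Sigma_{n+1}$ sentence holds in a $\mathcal K_n$-extension of the union. It then holds in a member of the chain that contains its parameters, and hence in the union.

For (a), start in $\mathcal K_n$ and run through the $\Sigma_{n+1}$ sentences with parameters in the starting structure. Whenever some extension in $\mathcal K_n$ satisfies the current sentence, pass to it, and take unions at limits. Repeating this $\omega$ times gives a member of $\mathcal K_{n+1}$.

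Call $A$ generic if it lies in every $\mathcal K_n$. By (c), inclusions between generic algebras are elementary. By (a), any algebra extends to a chain $A_0\subseteq A_1\subseteq\cdots$ with $A_n\in\mathcal K_n$. By (b), the union of this chain is generic. ∎

### A.2 Levels, Labels and Models

Put $\varepsilon(f)=0$ if $f$ is $\underline\neg$ or $\underline\wedge$, and $\varepsilon(f)=1$ otherwise. The *level* of a position in a term is the sum of $\varepsilon(f)$ over the symbols strictly above it. Definition 4 has two consequences.

**(Readability)** Replace each $\mathbb Q(x)$ in $\dot\mu(\varphi)$ by a blank. The result determines $\varphi$, up to the names of its free occurrences of variables.

Indeed, no template is a variable, since it would overlap with the others. So a blank matches no template, and any other term matches at most one. The claim follows by induction.

**(Growth)** Suppose that an occurrence of a variable or constant has level $n$ in an argument of an atom of $\varphi$. Then the subterm of $\dot\mu(\varphi)$ that renders it has level greater than $n$.

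Indeed, only the templates of the two connectives can have $\underline\neg$ or $\underline\wedge$ at the root. So the template of the predicate adds at least 1 to the level, and so does the template of each function symbol above the occurrence.

A *seed* is a sequence $s=(s_0,s_1,\dots)$ of guesses. There are two kinds of *labels of level $n$* over $A$:

- *constant labels* $(c,s_0,\dots,s_n)$, with $c$ a constant and the $s_i$ guesses;
- *element labels* $(m,a_0,\dots,a_n)$, with $m\in M$ and $a_i\in A$.

Let $\gamma$ map the labels over $A$ to $A$, and let $s$ be a seed. We define models $N^s_w$ on the domain $M\times A^{\mathbb N}$. We write their elements as $d=(d_*,d_0,d_1,\dots)$ and put $\pi(d)=d_*$. Function symbols act on the coordinate $*$ as in $M$, and on the other coordinates by

$$\begin{aligned}
c_n&=\gamma(c,s_0,\dots,s_n),\\
\mathbb Q(d)_n&=\gamma(d_*,d_0,\dots,d_n),\\
f(d^1,\dots,d^k)_n&=f\big(d^1_{n+\varepsilon(f)},\dots,d^k_{n+\varepsilon(f)}\big)\quad\text{for all other }f.
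\end{aligned}$$

Base predicates are pulled back from $M_w$. We let $\mathbb T(d)$ hold in $N^s_w$ iff $w\in\mathrm{col}(d_0)$, and we define $\mathit{ist}$ by item 4 of the theorem.

These models are covers. They satisfy item 3 by (3), and item 5 if $\mathrm{col}$ is onto. It remains to choose $A$, $\gamma$ and $s$ so that items 1 and 2 hold.

The *trace* $\mathrm{tr}(\varphi,s,\alpha)$ is the term over labels obtained from $\dot\mu(\varphi)$ by two replacements:

- each constant $c$ at level $n$ becomes $(c,s_0,\dots,s_n)$;
- each $\mathbb Q(x)$ at level $n$ becomes $(d_*,d_0,\dots,d_n)$, where $d=\alpha(x)$.

Extend $\gamma$ to terms over labels by evaluation in $A$. The definitions then give

$$N^s_w,\alpha\models\mathbb T(\dot\mu(\varphi))\quad\text{iff}\quad w\in\mathrm{col}\big(\gamma(\mathrm{tr}(\varphi,s,\alpha))\big).\tag{4}$$

The *rank* $\mathrm{rk}(\sigma)$ of a sentence is the largest level of a constant in $\mu(\sigma)$. By Readability, the trace of a sentence determines both $\sigma$ and $s_{\mathrm{rk}(\sigma)}$.

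### A.3 Translating Regular Formulas

For each variable or constant $v$, introduce a symbol $v_*$ of sort $M$ and symbols $v_0,v_1,\dots$ of sort $A$. For a constant $c$, the symbol $c_*$ denotes its value in $M$. For a $\mathbb Q$-free term $t$, obtain $t_*$ by replacing each leaf $v$ with $v_*$. Obtain $t_0$ by replacing each leaf $v$ at level $n$ with $v_n$.

We translate a regular formula $\varphi$ into a formula $\varphi^\circ(w)$ about $\widehat A$.

- $p(\bar t)^\circ$ is "$M_w\models p(\bar t_*)$", for $p\in P_b$.
- $\mathbb T(t)^\circ$ is "$w\in\mathrm{col}(t_0)$" if $t$ is $\mathbb Q$-free.
- $\mathbb T(\dot\mu(\psi))^\circ$ is $\psi^\circ$ if $\psi$ has a free variable.
- $\mathit{ist}(t',t)^\circ$ is $\forall w'.\ w\,R_{t'_*}\,w'\to\mathbb T(t)^\circ(w')$.
- The translation commutes with $\neg$ and $\wedge$.
- $(\forall x.\psi)^\circ$ universally quantifies $x_*$ and the finitely many $x_n$ that occur in $\psi^\circ$.

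This is unambiguous. If $\psi$ is a sentence, then $\dot\mu(\psi)$ is $\mathbb Q$-free and the second clause applies. Otherwise $\dot\mu(\psi)$ contains $\mathbb Q$ and determines $\psi$.

Let $[\varphi]_{A,s,\alpha}$ be the set of $w$ with $\widehat A\models\varphi^\circ(w)$. Here $x_*$ and $x_n$ denote the coordinates of $\alpha(x)$, and $c_n$ denotes $\gamma(c,s_0,\dots,s_n)$.

**Lemma 3.** *Let $\varphi$ be regular.*

1. *If $c_n$ occurs in $\varphi^\circ$, then $\dot\mu(\varphi)$ has a constant at a level greater than $n$.*
2. *For fixed $A$ and $\gamma$, the set $[\varphi]_{A,s,\alpha}$ depends only on $\mathrm{tr}(\varphi,s,\alpha)$.*

*Proof.* Each free occurrence of $x$ in $\varphi$ yields one subterm $\mathbb Q(x)$ of $\dot\mu(\varphi)$. It also yields one occurrence in $\varphi^\circ$, either of $x_*$ or of some $x_n$. In the latter case, we claim that the subterm has level greater than $n$.

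We prove this claim and part 1 together, by induction on the nesting of open quotations. For an occurrence in a $\mathbb Q$-free argument, both follow from Growth, because the template of a constant is closed and so contains a constant. For an argument $\dot\mu(\psi)$ that contains $\mathbb Q$, the induction hypothesis gives an occurrence of level greater than $n$ in $\dot\mu(\psi)$. Growth then applies to that occurrence.

For part 2, Readability shows that the trace determines $\varphi$ and its nested formulas, up to the names of the free occurrences. So it determines $\varphi^\circ$ up to these names. By the claim, the label at each free occurrence contains the coordinate that $\varphi^\circ$ reads there. By part 1, if $c_n$ occurs in $\varphi^\circ$, some label of the trace contains $s_0,\dots,s_n$. Thus the trace also determines all parameters of $\varphi^\circ$. ∎

### A.4 Building the Algebra

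We build generic algebras $A_0\subseteq A_1\subseteq\cdots$. Let $\Lambda_0=\emptyset$. Let $\Lambda_{k+1}$ consist of the constant labels of level at most $k$ and all element labels over $A_k$. We maintain the following invariant:

> $\gamma$ maps $\Lambda_k$ into $A_k$, and distinct terms over $\Lambda_k$ have distinct values in $A_k$.

To start, take $\mathcal P(W)$ with $\mathrm{col}$ the identity. Interpret $\underline\neg$ and $\underline\wedge$ as complement and intersection, and the other operations arbitrarily. Let $A_0$ be a generic extension.

Given $A_k$, call the labels in $\Lambda_{k+1}\setminus\Lambda_k$ *new*. Let $B$ be the algebra freely generated over $A_k$ by the new labels. Its elements outside $A_k$ are the formal terms that contain a new label, with all subterms that contain none evaluated in $A_k$. Let $\gamma$ send each new label to the corresponding generator.

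By freeness and the invariant, distinct terms over $\Lambda_{k+1}$ have distinct values in $B$. We colour each $b\in B\setminus A_k$ by recursion on terms, using the first case that applies. Only traces over $\Lambda_{k+1}$ are considered.

1. If the root of $b$ is $\underline\neg$ or $\underline\wedge$, use (3).
2. If $b$ is the value of the trace of a sentence $\sigma$ with seed $s$, put $\mathrm{col}(b)=s_{\mathrm{rk}(\sigma)}(\sigma)$.
3. If $b$ is the value of $\mathrm{tr}(\varphi,s,\alpha)$, where $\varphi$ is regular and has a free variable, and $\alpha$ takes values in $M\times A_k^{\mathbb N}$, put $\mathrm{col}(b)=[\varphi]_{A_k,s,\alpha}$.
4. Otherwise put $\mathrm{col}(b)=\emptyset$.

The element $b$ is the value of at most one trace. Hence case 2 is unambiguous, and so is case 3 by Lemma 3(2). By Lemma 3(1), case 3 uses $\gamma$ only on constant labels of level less than $k$. Their values already lie in $A_k$.

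Thus $B$ is a coloured algebra extending $A_k$. Let $A_{k+1}$ be a generic extension of $B$. The invariant is preserved.

Put $A=\bigcup_kA_k$. Then $\gamma$ is defined on all labels over $A$, and $\mathrm{col}$ is onto. By Lemma 2 and the elementary chain theorem, $\widehat{A_k}\preceq\widehat A$ for every $k$.

**Lemma 4.** *Let $\varphi$ be atomic or begin with $\forall$. Let $s$ be any seed, $\alpha$ any assignment, and $b=\gamma(\mathrm{tr}(\varphi,s,\alpha))$.*

1. *If $\varphi$ is a sentence, then $\mathrm{col}(b)=s_{\mathrm{rk}(\varphi)}(\varphi)$.*
2. *If $\varphi$ is regular and has a free variable, then $\mathrm{col}(b)=[\varphi]_{A,s,\alpha}$.*

*Proof.* Let $k$ be least such that the trace is a term over $\Lambda_{k+1}$. It contains a new label, so $b$ was coloured in the step from $A_k$ to $A_{k+1}$. Its root is neither $\underline\neg$ nor $\underline\wedge$. Part 1 is therefore case 2 of the construction.

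For part 2, obtain $\alpha'$ from $\alpha$ by replacing each coordinate in $A\setminus A_k$ with a fixed element of $A_k$. This does not change the trace. The trace contains an element label, so case 3 applies. Elementarity and Lemma 3(2) give

$$\mathrm{col}(b)=[\varphi]_{A_k,s,\alpha'}=[\varphi]_{A,s,\alpha'}=[\varphi]_{A,s,\alpha}.\qquad∎$$

### A.5 Choosing the Seed

Now $A$ and $\gamma$ are fixed, and the seed affects only the constants. Let $t$ be any term, possibly containing $\mathbb Q$, whose constants have level at most $\ell$. Fix an assignment. The coordinate $*$ of the value of $t$ does not depend on $s$. By induction on $t$, its coordinate $n$ depends on $s$ only through $s_0,\dots,s_{n+\ell}$.

Atoms read only the coordinates $*$ and $0$. By Growth, every constant in an argument of an atom of $\sigma$ has level less than $\mathrm{rk}(\sigma)$. So the truth of $\sigma$ in $N^s_w$ depends only on the guesses $s_j$ with $j<\mathrm{rk}(\sigma)$. We can therefore define, by recursion on $n$,

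$$s_n(\sigma)=\begin{cases}\{w:N^s_w\models\sigma\}&\text{if }\mathrm{rk}(\sigma)=n,\\ \emptyset&\text{otherwise.}\end{cases}$$

Let $N_w=N^s_w$ for this seed.

**Item 1.** If $\sigma$ is atomic or begins with $\forall$, the claim follows from (4), Lemma 4(1) and the choice of $s$. For negations and conjunctions, it follows by induction from item 3.

**Item 2.** We prove the following two statements together, by induction on the regular formula $\varphi$, for all $w$ and $\alpha$:

- (i) $N_w,\alpha\models\varphi$ iff $w\in[\varphi]_{A,s,\alpha}$.
- (ii) $N_w,\alpha\models\mathbb T(\dot\mu(\varphi))\leftrightarrow\varphi$.

For $\mathbb Q$-free atoms, (i) holds because $t_*$ and $t_0$ compute the coordinates $*$ and $0$ of $t$. For atoms with an argument $\dot\mu(\psi)$ containing $\mathbb Q$, it follows from (i) and (ii) for $\psi$, and from the definition of $\mathit{ist}$. The connective steps are immediate. The quantifier step holds because the coordinates of an element of $M\times A^{\mathbb N}$ can be chosen independently.

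Given (i) for $\varphi$, we prove (ii). If $\varphi$ is a sentence, this is item 1. If it is a negation or a conjunction, it follows from item 3 and the induction hypothesis. Otherwise it follows from (4), Lemma 4(2) and (i).

This completes the proof of Theorem 2. ∎
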